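# Sharp minimax rates for Gaussian location mixtures with calibrated noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations of the noise are needed before a finite Gaussian location mixture can be estimated as well as with known noise. On the line, with $k\ge3$ components, $n$ mixture draws and $W_1$ loss, the answer is of order $n^{(2k+1)/(6k-3)}$. The exponent decreases to $1/3$ as $k$ grows. More generally, we find the minimax $W_p$ risk for every fixed $k$ and $p$, uniformly in the dimension and the sample sizes, when the covariance is calibrated by pure-noise draws, by repeated measurements or by a known Loewner interval. Inserting the calibrated variance into the denoised method of moments is far from optimal: it needs at least order $n^{(2k-3)/(2k-1)}$ noise draws. The upper bounds come from a sharp transport inequality for Gaussian quadrature along the heat flow. The lower bounds place a cluster of $k-1$ atoms beside one heavy atom.

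## 1 Introduction

Heinrich and Kahn [2] and Wu and Yang [3] showed that the mixing law of a $k$-component Gaussian mixture on the line has minimax $W_1$ rate $n^{-1/(4k-2)}$ when the variance is known. With unknown variance the rate is $n^{-1/(4k)}$ [3]. In dimension $d\le n$, the first rate acquires the term $(d/n)^{1/4}$ (Doss, Wu, Yang and Zhou [4]) and the second becomes $(d/n)^{1/(4k)}$ (Schubr [1], Bui [5]). An experimenter can often move between these models by recording $m$ draws of pure noise, or by measuring $m$ subjects twice. How large must $m$ be to recover the known-noise rate?

There is a natural guess. Extra Gaussian variance $\omega$ moves a law by at most $\sqrt\omega$ in $W_1$, and this is the price of a covariance error $\omega$ in the testing problem of [1, Theorem 5.1]. Taking $\omega=m^{-1/2}$ suggests that $m=n^{2/(2k-1)}$ is enough. Section 2 shows that the guess is correct only for $k=2$. For $k\ge3$ the threshold is $n^{(2k+1)/(6k-3)}$, which always exceeds $n^{1/3}$. In any dimension, the risk is the sum of the testing separation of [1] and a new scalar term.

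Section 3 identifies the source of that term. Put $k-1$ atoms in a small cluster and a heavy atom at distance $L$. A variance error $\tau$ at the heavy atom can be offset by changing the cluster's moment of degree $2k-3$ by about $\tau L^{2k-5}$. The observed moments then first differ in degree $2k$, by about $\tau L^{2k-2}$. At the threshold, the cluster has width $h=n^{-1/(4k-2)}$ and $L=h^{2/3}$. To prove that no configuration is worse, we follow the Gaussian quadrature of a law as it is smoothed.

Section 4 shows that the calibration data and the mixture data should be fitted together. At the value of $m$ where the joint fit reaches the known-noise rate, the plug-in moment estimator is worse than the best estimator that discards the calibration data.

Auxiliary noise samples [6, 7] and repeated measurements [8] are well studied in nonparametric deconvolution, where the rates are governed by smoothness. For finite mixtures with unknown scale, [9] studies the gain from separation of the components. We assume neither separation nor a minimum weight, and we know of no earlier determination of the mixing-law rate between known and unknown covariance.

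## 2 Sharp rates for the mixing law under three calibration designs

We state the rate in all dimensions and reduce it to a scalar comparison. The estimator fits moments and covariance jointly, first to find a subspace and then within it. The proofs use the two quadrature theorems of Section 3, which do not depend on this section.

### 2.1 Model and results

Fix $k\ge2$, $R>0$ and $0\le\lambda_-<\lambda_+<\infty$. The mixture sample consists of $n$ independent draws of $X=U+Z$. The law $\mu$ of $U$ has at most $k$ atoms in the radius-$R$ ball of $\mathbb R^d$. The noise $Z\sim N(0,\Sigma)$ is independent of $U$, with $\lambda_-I\preceq\Sigma\preceq\lambda_+I$. We consider three kinds of side information.

- **(A) Pure noise.** We also observe $m\ge0$ independent draws from $N(0,\Sigma)$.
- **(B) Replicates.** For $m\le n$ of the subjects we also observe $U_i+Z_i'$, with fresh noise.
- **(C) An interval.** We know that $B-\omega I\preceq\Sigma\preceq B$. Here $\omega\in[0,1]$ and $B$ are given, and $b_-I\preceq B\preceq\lambda_+I$ for a fixed $b_->\lambda_-$.

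Put $\varepsilon_d=1\wedge\sqrt{d/n}$. In (A) and (B) put $\omega_d=1\wedge\sqrt{d/m}$, and in (C) put $\omega_d=\omega$.

Fix $1\le p\le2k$. For $\omega,\varepsilon\ge0$ define
$$q=\max(2,\,2k-3,\,p),\qquad \bar\omega=\omega\wedge\varepsilon^{1/k},$$
$$\mathcal S_p(\omega,\varepsilon)=\varepsilon^{1/\max(2k-1,p)}+\big(\varepsilon^{q-2}\,\bar\omega^{\,2k-q}\big)^{1/[q(2k-2)]},$$
$$\mathcal T_p(\omega,\varepsilon)=\varepsilon^{1/\max(2,p)}+\sqrt{\bar\omega}+M_p.$$
To define $M_p$, call $2,4,\dots,2k-2,2k-1$ the knots. If $p=(1-\theta)j+\theta J$ for consecutive knots $j<J$ and $0<\theta<1$, set $M_p=(\bar\omega^{(1-\theta)j/2}\varepsilon^\theta)^{1/p}$. Otherwise set $M_p=0$. Constants in this section depend only on $k,p,R,\lambda_\pm,b_-$.

**Theorem 2.1.** *In each design, uniformly in $d$, $n$ and the side information,*
$$\inf_{\widehat\mu}\sup_{\mu,\Sigma}\mathbb EW_p(\widehat\mu,\mu)\asymp\mathcal T_p(\omega_d,\varepsilon_d)+\mathcal S_p(\omega_1,\varepsilon_1).$$
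*In (A) and (B), if $p\le2$, $d\le n$ and $m\ge d^{1-1/k}n^{1/k}$, the rate is attained with polynomially many arithmetic operations.*

**Corollary 2.2.** *Let $d=1$ and $p<2k$ in design (A) or (B). The risk has the known-noise order if and only if $m\gtrsim n^\beta$, where*
$$\beta=\frac{4k-2-q}{(2k-1)(2k-q)}\quad(p\le2k-1),\qquad\beta=1\quad(2k-1\le p<2k).$$
*For $k\ge3$ and $p\le2k-3$, the risk has the following orders.*

| Calibration size | Minimax risk |
|---|---|
| $m\le n^{1/k}$ | $n^{-1/(4k)}$ |
| $n^{1/k}\le m\le n^{(2k+1)/(6k-3)}$ | $(n^{2k-5}m^3)^{-1/[4(k-1)(2k-3)]}$ |
| $m\ge n^{(2k+1)/(6k-3)}$ | $n^{-1/(4k-2)}$ |

For $p>2k$, calibration does not change the rate $\varepsilon_d^{1/p}$ of [1, Theorem 2.1], because the lower bound there holds at one fixed covariance. Thus all finite $p$ are covered.

Up to constants, $\mathcal T_p$ is the testing separation of [1, Theorem 5.1]. The parts of Lemmas 2.3 and 2.4 that concern it recast the scalar arguments of [1, Sections 5.3 and 5.5]. The subspace reduction and the first term of $\mathcal S_p$ follow the known-noise theory [2, 3, 4]. The main new ingredient is the second term of $\mathcal S_p$.

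Both rate functions are continuous and nondecreasing in each argument, and both satisfy
$$f(A\omega,A\varepsilon)\le Af(\omega,\varepsilon)\qquad(A\ge1).\tag{1}$$
Write $\gamma_s=N(0,s)$ and $\mu(f)=\int f\,d\mu$, and let $G$ be standard normal. Let $\mathcal P_k$ be the laws with at most $k$ atoms in $[-R,R]$. For scalar laws put
$$\Delta(\rho,\nu)=\max_{1\le j\le2k}|\rho(x^j)-\nu(x^j)|.$$

### 2.2 Joint fitting of moments and covariance

For a unit vector $v$, let $\mu_v$ be the law of $v^\top U$ and let $m_j(v;\mu,\Sigma)=\mathbb E(v^\top X)^j$. We use two facts from [1, Section 2.2].

First, there is a finite set $\mathcal N$ of unit vectors on which every homogeneous polynomial of degree at most $2k$ attains at least half its maximum modulus over the sphere, and there are statistics $\widetilde m_j(v)$ with
$$\mathbb E\max_{v\in\mathcal N,\ j\le2k}|\widetilde m_j(v)-m_j(v;\mu,\Sigma)|\le C\varepsilon_d.$$
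These are medians of block means when $n\ge Cd$, and may be taken to be zero otherwise. Second, any two laws with at most $k$ atoms satisfy
$$W_p(\mu,\nu)\le C_k\sup_{\|v\|=1}W_p(\mu_v,\nu_v).\tag{2}$$
This lift originates in [4, Lemma 3.1].

Each design also provides $\widetilde\Sigma$ with $\mathbb E\|\widetilde\Sigma-\Sigma\|_{\rm op}\le C\omega_d$. In (A), use the empirical second moment of the noise if $m\ge d$, and zero otherwise. In (B), do the same with the differences of replicates divided by $\sqrt2$. In (C), use $B$.

Over $k$-atomic laws $\mu'$ in the ball and matrices $0\preceq\Sigma'\preceq\lambda_+I$, minimize
$$\varepsilon_d^{-1}\max_{v\in\mathcal N,\ j\le2k}|\widetilde m_j(v)-m_j(v;\mu',\Sigma')|+\omega_d^{-1}\|\widetilde\Sigma-\Sigma'\|_{\rm op}$$
to within one. If $\omega_d=0$, fix $\Sigma'=B$ and omit the second term. Searching a countable dense set makes the fit $(\widehat\mu,\widehat\Sigma)$ measurable. The criterion has bounded expectation at the true pair. By the triangle inequality, there is a random $A\ge1$ with $\mathbb EA\le C$ such that, for every unit $v$,
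$$\Delta\big(\widehat\mu_v*\gamma_{v^\top\widehat\Sigma v},\ \mu_v*\gamma_{v^\top\Sigma v}\big)\le A\varepsilon_d,\qquad|v^\top(\widehat\Sigma-\Sigma)v|\le A\omega_d.\tag{3}$$
This does not require $\widetilde\Sigma$ to be independent of the moment estimates.

The case $n=1$ is trivial. Otherwise divide the data into two independent halves, each with about half the calibration data, keeping replicates together. Fit the first half, and let $\widehat P$ project onto the span of the fitted atoms. If $\widehat Pv=0$ then $\widehat\mu_v=\delta_0$. Hence (1), (3) and Lemma 2.3 below give
$$\|v^\top U\|_{L^p(\mu)}\le CA\,\mathcal T_p(\omega_d,\varepsilon_d).$$
The values of $(I-\widehat P)U$ span at most $k$ dimensions. Summing over an orthonormal basis of their span gives $\mathbb EW_p(\mu,\widehat P_\#\mu)\le C\mathcal T_p(\omega_d,\varepsilon_d)$.

Now apply $\widehat P$ to the second half and fit again, in dimension at most $k$. Conditionally on the first half, (3) holds for $\widehat P_\#\mu$ with $\varepsilon_1,\omega_1$ in place of $\varepsilon_d,\omega_d$. By Lemma 2.3, (1) and (2), this fit has expected distance at most $C\mathcal S_p(\omega_1,\varepsilon_1)$ from $\widehat P_\#\mu$. This proves the upper bound.

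Under the hypotheses of the computational claim, $\mathcal T_p(\omega_d,\varepsilon_d)\asymp\sqrt{\varepsilon_d+\omega_d}$. Subtract $\widetilde\Sigma$ from the empirical second moment of the first half. The result estimates $S=\mathbb EUU^\top$ with operator error $\zeta$, and $\mathbb E\zeta\le C(\varepsilon_d+\omega_d)$ by the sub-Gaussian covariance bound. Let $\widehat P$ project onto its leading $k\wedge d$ eigenvectors. Since $S$ has rank at most $k$, Weyl's inequality gives $v^\top Sv\le2\zeta$ whenever $\widehat Pv=0$ and $\|v\|=1$. This replaces the first fit. The second fit has boundedly many parameters, and a grid of mesh $1/(n+m)$ minimizes its criterion to within a constant.

### 2.3 Transport from moments and a variance gap

**Lemma 2.3.** *Let $\mu,\nu\in\mathcal P_k$ and $s,s'\in[0,\lambda_+]$. Suppose $|s-s'|\le\omega$ and $\Delta(\mu*\gamma_s,\nu*\gamma_{s'})\le\varepsilon$. Then $W_p(\mu,\nu)\le C\mathcal S_p(\omega,\varepsilon)$. If one of the two laws is $\delta_0$, then $W_p(\mu,\nu)\le C\mathcal T_p(\omega,\varepsilon)$.*

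*Proof.* We may assume $\varepsilon\le1$ and $\tau=s-s'\ge0$. Deconvolution by $\gamma_{s'}$ acts on the first $2k$ moments by a bounded linear map, so $\Delta(\mu*\gamma_\tau,\nu)\le C\varepsilon$. Let $P$ be monic of degree $k$, with roots in $[-R,R]$ that include the atoms of $\nu$. For each $x$, the top Hermite coefficient of $P(x+\sqrt\tau G)$ is $\tau^{k/2}$. Therefore
$$k!\,\tau^k\le(\mu*\gamma_\tau)(P^2)\le C\varepsilon,\tag{4}$$
and $\tau\le C\bar\omega$.

For the first claim, continuity lets us assume that $\mu$ has exactly $k$ atoms. Let $\mu_\tau$ and $E(\tau)$ be the quadrature and its defect from Section 3.1. By (4) and (6), $E(\tau)\le C\varepsilon$. Since $W_p\le W_q$, Theorem 3.1 bounds $W_p(\mu,\mu_\tau)$ by a constant times the second term of $\mathcal S_p$. The law $\mu_\tau$ has bounded support, and its first $2k-1$ moments are within $C\varepsilon$ of those of $\nu$. For two $k$-atomic laws on a bounded interval, such agreement implies
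$$W_p(\mu_\tau,\nu)\le C\varepsilon^{1/\max(2k-1,p)}.\tag{5}$$
This is the known-noise comparison [1, equation (7)], due to [3] for $p=1$. The first claim follows.

If $\nu=\delta_0$, then $\mu(x^2)\le C\varepsilon$, and bounded support gives $W_p\le C\varepsilon^{1/\max(2,p)}$.

If $\mu=\delta_0$, let $V\sim\nu$. Its moments are within $C\varepsilon$ of those of $\gamma_\tau$. For a bounded $k$-atomic variable with this property, [1, Lemma 5.2] states that
$$\mathbb E\big[|V|^{2k-1}\mathbf 1_{\{|V|>C_k\sqrt\tau\}}\big]\le C\varepsilon.$$
Hence $\mathbb E|V|^r\le C(\bar\omega^{r/2}+\varepsilon)$ for $2k-1\le r\le2k$. The same bound holds at the even knots by moment agreement. This settles $p\le2$, $p\ge2k-1$ and all knots. Between knots, Hölder's inequality gives
$$\mathbb E|V|^p\le C(\bar\omega^{j/2}+\varepsilon)^{1-\theta}(\bar\omega^{J/2}+\varepsilon)^\theta\le C(\bar\omega^{p/2}+M_p^p+\varepsilon).$$
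The last step follows by comparing $\varepsilon$ with $\bar\omega^{J/2}$ and $\bar\omega^{j/2}$. ∎

### 2.4 Pairs attaining the scalar bounds

**Lemma 2.4.** *For $\omega\in[0,1]$ and $\varepsilon\in(0,1]$ there are $\mu,\nu\in\mathcal P_k$ and $\tau\in[0,\omega]$ with*
$$\Delta(\mu*\gamma_\tau,\nu)\le C\varepsilon,\qquad W_p(\mu,\nu)\ge c\,\mathcal S_p(\omega,\varepsilon).$$
*There is also such a triple with $\mu=\delta_0$ and with $\mathcal T_p$ in place of $\mathcal S_p$.*

*Proof.* It suffices to attain each summand separately. Supports in $[-C_k,C_k]$ are enough, since a fixed contraction then makes the laws admissible.

*The terms of $\mathcal T_p$.* With $\tau=0$, equal masses at $\pm\sqrt\varepsilon$ give $\varepsilon^{1/2}$, and $(1-\varepsilon)\delta_0+\varepsilon\delta_1$ gives $\varepsilon^{1/p}$. With $\tau=\bar\omega$, the $k$-node Gauss–Hermite rule for $\gamma_\tau$ has $\Delta=k!\tau^k\le k!\varepsilon$ and gives $\sqrt{\bar\omega}$.

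These terms dominate $M_p$ unless $\tau^{J/2}\le\varepsilon\le\tau^{j/2}$, where again $\tau=\bar\omega$. In that range, write $j=2l$ and define $a\in[\sqrt\tau,1]$ by $\tau^la^{J-j}=\varepsilon$. Start with the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt\tau,\dots,\sqrt{l\tau}$. If $J=j+2$, append a row and column with off-diagonal entry $a$ and diagonal entry zero. If $J=j+1$, change the last diagonal entry to $a$. The matrix has order at most $k$. Let $\nu$ be its spectral measure at the first basis vector.

The moments of $\nu$ are weighted counts of closed paths, as are those of $\gamma_\tau$, whose Jacobi entries are $\sqrt{i\tau}$. Paths shorter than $J$ do not meet the altered entry, so the lower moments agree. A path that meets it also uses at least $j$ entries of order $\sqrt\tau$. Hence the moments of degrees $J,\dots,2k$ are $O(\varepsilon)$ for both laws, and $\nu(x^J)\ge\varepsilon$. Since $\nu$ is supported in $[-Ca,Ca]$,
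$$\nu(|x|^p)\ge c\,a^{p-J}\varepsilon=cM_p^p.$$

*The first term of $\mathcal S_p$.* For $p\ge2k-1$ it was just attained. Otherwise put mass $2^{2-2k}\binom{2k-1}{i}$ at $ih$ for $0\le i\le2k-1$, giving even indices to $\mu$ and odd indices to $\nu$. The moments agree through degree $2k-2$ and the supports are $h$ apart. Take $\tau=0$ and $h=\varepsilon^{1/(2k-1)}$.

*The second term of $\mathcal S_p$.* It is dominated by the first if $\bar\omega\le\varepsilon$, and it equals $\sqrt{\bar\omega}$ if $q=2$. In the remaining cases put
$$L=(\varepsilon/\bar\omega)^{1/(2k-2)}\le1,\qquad\kappa=\bar\omega/L^2\le1,$$
so that the term equals $L\kappa^{1/q}$. In Theorem 3.2, choose $(w,g)=(\eta,\eta\kappa^{1/q})$ if $q=2k-3$, and $(w,g)=(\eta\kappa,\eta)$ if $q=p$. Use the time $\eta wg^{2k-3}\le\kappa$. The two laws are then at least $c\kappa^{1/q}$ apart.

Dilate both laws by $L$. The variance gap becomes at most $\kappa L^2=\bar\omega$. The first $2k-1$ moments still match, and the discrepancy in degree $2k$ is at most $C\kappa L^{2k}=C\varepsilon$. ∎

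### 2.5 Lower bounds

The next lemma extends the moment bound for divergences in [4] to unequal variances.

**Lemma 2.5.** *Let $\mu,\nu\in\mathcal P_k$, let $s$ lie in a fixed compact subset of $(0,\infty)$, and let $0\le\tau\le s/16$. Then*
$$\chi^2(\nu*\gamma_{s-\tau}\,\|\,\mu*\gamma_s)\le C\Delta(\mu*\gamma_\tau,\nu)^2.$$

*Proof.* Translate both laws so that $\mu$ is centered. This changes $\Delta$ by a bounded factor. By Jensen's inequality, the density of $\mu*\gamma_s$ is at least $c\varphi_s$, where $\varphi_s$ is the density of $\gamma_s$. Put $\rho=\mu*\gamma_\tau$. By duality it suffices to show $|\rho(F)-\nu(F)|\le C\Delta$ for
$$F(x)=\int\psi(y)\varphi_{s-\tau}(y-x)\,dy,\qquad\gamma_s(\psi^2)\le1.$$
Cauchy–Schwarz and a Gaussian integral give $|F^{(j)}(x)|\le Ce^{x^2/s}$ for $j\le2k$.

Choose $k$ distinct nodes in $[-2R,2R]$ that include the atoms of $\nu$. Let $P$ be their monic nodal polynomial, and let $H$, of degree at most $2k-1$, interpolate $F$ and $F'$ at them. The Newton form shows that $H$ has bounded coefficients. The remainder formula gives $|F-H|\le Ce^{x^2/s}P^2$. Thus
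$$|\rho(F)-\nu(F)|\le C\Delta+C\rho(e^{x^2/s}P^2).$$
At each atom $x$ of $\mu$, put $Y=x+\sqrt\tau G$. Then
$$\mathbb E\big[e^{Y^2/s}P(Y)^2\big]\le C\big(\mathbb EP(Y)^4\big)^{1/2}\le C\,\mathbb EP(Y)^2,$$
by $\tau\le s/16$ and the equivalence of norms on polynomials of degree at most $k$ in $G$. Finally, $\rho(P^2)=\rho(P^2)-\nu(P^2)\le C\Delta$. ∎

In (A) and (B), set $B=\lambda_+I$. Given a scalar triple $(\mu,\nu,\tau)$ and a unit vector $u$, let $\mu^u,\nu^u$ be the images of $\mu,\nu$ under $x\mapsto xu$. Compare the parameters
$$(\mu^u,B)\qquad\text{and}\qquad(\nu^u,B-\tau uu^\top).$$
Both are admissible if $\tau\le c\omega_d$ with $c$ small.

Put $s=1/(u^\top B^{-1}u)$, so that $B-suu^\top\succeq0$. The two observation laws arise from $\mu*\gamma_s$ and $\nu*\gamma_{s-\tau}$ through the same channel $y\mapsto yu+N(0,B-suu^\top)$. By Lemma 2.5, a mixture draw contributes at most $C\Delta^2$ to the Kullback–Leibler divergence of the second experiment from the first. A noise draw contributes at most $C\tau^2$.

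A replicated pair is equivalent to its difference and its average, which are independent. The difference is pure noise. The average is a mixture draw with half the covariance, and $\Delta(\mu*\gamma_{\tau/2},\nu)\le\Delta+C\tau$. Since $m\le n$ in (B), the total divergence in every design is at most
$$C(n\Delta^2+m\tau^2),$$
with $m=0$ in (C).

Apply the first part of Lemma 2.4 at $(c_0\omega_1,c_0\varepsilon_1)$, with $c_0$ small. The divergence is at most $Cc_0^2$. The two-point inequality and (1) give the lower bound $c\,\mathcal S_p(\omega_1,\varepsilon_1)$.

Apply the second part at $(c_0\omega_d,c_0\varepsilon_d)$. Every direction now has divergence at most $Cc_0^2d$ from the single reference $(\delta_0,B)$. For large $d$, choose $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in modulus. For two of them, $xu$ lies at distance at least $\sqrt3|x|/2$ from the line $\mathbb Ru'$. Hence $W_p(\nu^u,\nu^{u'})\ge(\sqrt3/2)W_p(\nu,\delta_0)$, and Fano's inequality gives $c\,\mathcal T_p(\omega_d,\varepsilon_d)$. For bounded $d$, compare one direction with the reference. This completes Theorem 2.1.

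Lemmas 2.3 and 2.4 together imply $\mathcal T_p\le C\mathcal S_p$. For $d=1$ the risk is therefore of order $\mathcal S_p(\omega_1,n^{-1/2})$. Comparing its two terms gives Corollary 2.2.

## 3 Sharp stability of Gaussian quadrature under the heat flow

Smooth a $k$-atomic law with a Gaussian, and compress it back to $k$ atoms by Gaussian quadrature. We bound the resulting displacement by the smoothing variance and the first unmatched moment. A configuration with two length scales attains the bound.

### 3.1 Results

Let $\mu$ have exactly $k\ge2$ atoms on the line, and put $\rho_t=\mu*\gamma_t$. Let $\Pi_t$ be the monic polynomial of degree $k$ orthogonal to all lower degrees under $\rho_t$. Its zeros $y_1,\dots,y_k$ are real and simple. They carry the Gaussian quadrature
$$\mu_t=\sum_iw_i\delta_{y_i},$$
the unique $k$-atomic law matching $\rho_t$ through degree $2k-1$. In particular $\mu_0=\mu$. The defect is
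$$E(t)=\rho_t(x^{2k})-\mu_t(x^{2k})=\rho_t(\Pi_t^2)=\min_{P\text{ monic of degree }k}\rho_t(P^2).\tag{6}$$
As in (4), $E(t)\ge k!t^k$. Constants in this section depend only on $k$.

**Theorem 3.1.** *Let $\max(2,2k-3)\le q\le2k$ and $\alpha=(q-2)/(2k-2)$. For every $\tau\ge0$,*
$$W_q(\mu,\mu_\tau)^q\le C\,E(\tau)^\alpha\,\tau^{1-\alpha}.$$
*If $\mu$ is supported in $[-R,R]$, the nodes of $\mu_\tau$ have modulus at most $R+C\sqrt\tau$.*

**Theorem 3.2.** *There is $\eta\in(0,1)$ with the following property. For $w,g\in(0,\eta]$ let*
$$\mu=(1-w)\delta_1+\frac w{k-1}\sum_{i=1}^{k-1}\delta_{ig}.$$
*If $\tau=\theta wg^{2k-3}$ with $0<\theta\le\eta$, then $\mu$ and $\mu_\tau$ are supported in $[0,2]$, $E(\tau)\le C\tau$, and*
$$W_p(\mu,\mu_\tau)\ge c\,\theta\,g\,w^{1/p}\qquad(p\ge1).$$

For $k\ge3$ and small $\tau$, the largest $W_1$ displacement over laws on a fixed interval is thus of order $\tau^{1/(2k-3)}$, although smoothing alone moves the law by at most $\sqrt\tau$. Theorem 3.2 also shows that Theorem 3.1 fails for $2\le q<2k-3$.

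O'Leary, Strakoš and Tichý [10] observed that Gaussian quadrature can be very sensitive to small perturbations that enlarge the support. These theorems give the exact exponent for Gaussian smoothing. The evolution of moments under the heat equation underlies Lindsay's variance estimator [11] and is studied in [12].

### 3.2 The quadrature flow

The moments of $\rho_t$ are polynomials in $t$, and their Hankel matrix of order $k$ is positive definite for $t\ge0$. Hence $\Pi_t$, the nodes and the weights are smooth in $t$. For a polynomial $P$, $\frac d{dt}\rho_t(P)=\frac12\rho_t(P'')$.

Put $A_j=w_j\Pi_t'(y_j)^2$. The polynomial $\partial_t\Pi_t$ has degree below $k$, so it is orthogonal to $\Pi_t$. Exactness of the quadrature then gives
$$E'(t)=\tfrac12\rho_t\big((\Pi_t^2)''\big)=\tfrac12\mu_t\big((\Pi_t^2)''\big)=\sum_jA_j,\qquad E(0)=0.\tag{7}$$

For every smooth $F$ we claim, with brackets denoting divided differences, that
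$$\frac d{dt}\mu_t(F)=\frac12\mu_t(F'')-\sum_jA_j\,F[y_1,y_1,\dots,y_k,y_k,y_j].\tag{8}$$
Fix a time, and let $H$ be the polynomial of degree at most $2k-1$ that interpolates $F$ and $F'$ at the current nodes. Since $F-H$ vanishes to second order there, $\mu_t(F-H)$ has derivative zero at that time. By exactness, $\frac d{dt}\mu_t(H)=\frac12\mu_t(H'')$. Finally,
$$F(x)-H(x)=\Pi_t(x)^2F[y_1,y_1,\dots,y_k,y_k,x].$$
Differentiating twice at each $y_j$ proves (8).

For the support bound, let $\ell_i$ be the Lagrange cardinal polynomial at $y_i$. Exactness gives $y_i=\rho_t(x\ell_i^2)/\rho_t(\ell_i^2)$. Polynomials $P$ of degree below $k$ satisfy $\mathbb E[|G|P(G)^2]\le C\,\mathbb EP(G)^2$. Applying this at each atom of $\mu$ gives $|y_i|\le R+C\sqrt t$.

### 3.3 Divided differences of a step

Fix a smooth $F_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and to zero on $[1,\infty)$.

**Lemma 3.3.** *Let $F(x)=F_0(x/g)$ and $D(x)=\max(g,|x|)$. For $N\le2k$ and arbitrary, possibly repeated, nodes,*
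$$|F[z_0,\dots,z_N]|\le C\,\frac{\min_iD(z_i)}{\prod_iD(z_i)}.$$

*Proof.* The case $N=0$ is clear. For $N\ge1$, order the nodes so that $|z_N|$ is largest. If $|z_N|\le2g$, use $\|F^{(N)}\|_\infty\le Cg^{-N}$.

Otherwise suppose $z_N>2g$, the negative case being the same. If every node exceeds $z_N/2$, then $F$ is constant near their convex hull and the divided difference vanishes. If some $z_i\le z_N/2$, use
$$F[z_0,\dots,z_N]=\frac{F[z_0,\dots,z_{i-1},z_{i+1},\dots,z_N]-F[z_0,\dots,z_{N-1}]}{z_N-z_i}.$$
The claimed bound is nonincreasing in each $D(z_l)$. By induction, both terms of the numerator are therefore at most the bound for $z_0,\dots,z_{N-1}$ in modulus. The denominator is at least $D(z_N)/2$. ∎

### 3.4 Transport along the flow

We prove the inequality in Theorem 3.1. Take two consecutive points in the union of the supports of $\mu$ and $\mu_\tau$. After translation they are $\pm2g$. Let $F(x)=F_0(x/g)$. The mass crossing this gap in the monotone coupling is
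$$\Gamma=|\mu_\tau(F)-\mu(F)|.$$
Each unit of transported mass crosses at most $2k-1$ gaps. Hence $W_q^q\le C\sum g^q\Gamma$, summed over the gaps, and it suffices to prove
$$\Gamma\le Cg^{-q}E(\tau)^\alpha\tau^{1-\alpha}.\tag{9}$$

At time $t\in[0,\tau]$, write $D_i=D(y_i)$ and $D_*=\min_iD_i\ge g$. By Lemma 3.3, the $j$th summand in (8) is at most a constant times
$$T_j=\frac{A_jD_*}{D_j^3\prod_{i\ne j}D_i^2}.$$
We have the two bounds
$$T_j\le A_jD_*^{3-2k}D_j^{-3},\qquad T_j\le CD_*^{3-2k}D_j^{2k-5}.$$
The first uses $D_i\ge D_*$. The second uses $A_j\le\prod_{i\ne j}(D_i+D_j)^2$ and $(D_i+D_j)/D_i\le2D_j/D_*$. Their geometric mean with weights $\alpha$ and $1-\alpha$ gives
$$T_j\le CA_j^\alpha D_*^{3-2k}D_j^{2k-3-q}\le CA_j^\alpha g^{-q}.$$
The last inequality is where $q\ge2k-3$ is needed.

By (7), $A_j\le E'(t)$. Integrating (8) and applying Hölder's inequality yields
$$\Gamma\le C\tau g^{-2}+Cg^{-q}\int_0^\tau E'(t)^\alpha\,dt\le C\tau g^{-2}+Cg^{-q}E(\tau)^\alpha\tau^{1-\alpha}.\tag{10}$$

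A second estimate handles long gaps. The Hermite remainder at time $\tau$ gives $|\mu_\tau(F)-\rho_\tau(F)|\le Cg^{-2k}E(\tau)$. Every atom of $\mu$ is at least $g$ away from $[-g,g]$, so
$$|\rho_\tau(F)-\mu(F)|\le\mathbb P(\sqrt\tau|G|>g)\le C\tau^kg^{-2k}\le CE(\tau)g^{-2k}.$$
Thus $\Gamma\le CE(\tau)g^{-2k}$. Since $2(1-\alpha)+2k\alpha=q$,
$$\min\{\tau g^{-2},\,E(\tau)g^{-2k}\}\le g^{-q}E(\tau)^\alpha\tau^{1-\alpha}.$$
Together with (10), this proves (9) and Theorem 3.1.

### 3.5 A cluster beside a heavy atom

We prove Theorem 3.2. Put $\sigma=wg^{2k-3}$, so that $\tau=\theta\sigma$. We seek the quadrature in the form
$$\nu=(1-w+\sigma a)\,\delta_{1+\sigma b}+w\sum_{i=1}^{k-1}v_i\,\delta_{g\xi_i}.$$
The base point $a=b=0$, $v_i=1/(k-1)$, $\xi_i=i$ gives $\mu$. A basis of the polynomials of degree at most $2k-1$ is
$$P_j=x^j(1-x)^2\quad(0\le j\le2k-3),\qquad Q_l=x^{2k-2}(x-1)^l\quad(l=0,1).$$
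For each basis element $P$, the matching equation is the finite identity
$$\nu(P)-\mu(P)=\sum_{r\ge1}\frac{\tau^r}{2^rr!}\,\mu(P^{(2r)}).$$

Divide the equation for $P_j$ by $wg^j$, and the equation for $Q_l$ by $\sigma$. On the left side for $P_j$, the cluster contributes a multiple of $wg^j$ and the heavy atom a multiple of $\sigma^2$. On the left side for $Q_l$, the cluster contributes a multiple of $g\sigma$ and the heavy atom a multiple of $\sigma$. Every right side is a multiple of $\sigma$. The divided equations are therefore polynomial in $(a,b,v,\xi,\theta,w,g)$. At $w=g=0$ they read
$$\sum_iv_i\xi_i^{\,j}-\frac1{k-1}\sum_ii^{\,j}=\theta\,\mathbf 1_{\{j=2k-3\}},\qquad0\le j\le2k-3,\tag{11}$$
$$aQ_l(1)+bQ_l'(1)=\tfrac12\theta\,Q_l''(1),\qquad l=0,1.$$

At the base point, the Jacobian in $(v,\xi,a,b)$ is invertible. Its first block is a confluent Vandermonde matrix with rescaled columns, and its second is triangular with unit diagonal. The implicit function theorem gives a smooth solution for $(\theta,w,g)$ near zero. By local uniqueness, it equals the base point whenever $\theta=0$.

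Combine the equations (11) using the coefficients of the monic polynomial $(x-1)\prod_{i=2}^{k-1}(x-i)^2$, which has degree $2k-3$. Differentiating at $\theta=0$ gives
$$\frac{(k-2)!^2}{k-1}\,\partial_\theta\xi_1=1.$$
Hence, for small enough $\eta$ and $w,g,\theta\in(0,\eta]$, we have $c\theta\le\xi_1-1\le1/4$. We may also arrange that all weights are positive, that $v_1\ge1/(2k)$, that both clusters lie in $[0,1/2]$, and that the heavy node lies in $[3/4,5/4]$.

Then $\nu=\mu_\tau$ by uniqueness of the quadrature. Its atom $g\xi_1$ has mass at least $w/(2k)$ and lies at least $c\theta g$ from the support of $\mu$. This gives the transport bound. Finally, $\Pi_0$ vanishes at every atom of $\mu$ and has bounded coefficients, so (6) gives $E(\tau)\le\rho_\tau(\Pi_0^2)\le C\tau$. This proves Theorem 3.2.

## 4 The cost of plug-in calibration

A simple use of a noise sample is to estimate the variance and then treat it as known. We show that this loses a power of $n$ for the denoised method of moments, which is minimax with known variance [3].

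### 4.1 Estimator and result

Take design (A) with $d=1$ and $m\ge1$. Let $\widetilde s$ be the mean square of the noise sample, and compute
$$\frac1n\sum_{i=1}^n\widetilde s^{\,j/2}\operatorname{He}_j\big(X_i/\sqrt{\widetilde s}\big),\qquad1\le j\le2k-1.\tag{12}$$
Project this vector onto the convex set of moment vectors of laws on $[-R,R]$. Let $\widehat\mu_{\rm plug}\in\mathcal P_k$ have the projected moments.

**Theorem 4.1.** *For $k\ge3$, uniformly in $n,m\ge1$,*
$$\sup_{\mu,\Sigma}\mathbb EW_1(\widehat\mu_{\rm plug},\mu)\ge c\,m^{-1/(4k-6)}.$$

The plug-in estimator thus needs $m\gtrsim n^{(2k-3)/(2k-1)}$ to reach the known-noise rate. For five components this is $n^{7/9}$, compared with $n^{11/27}$ for the joint fit. It is slower than the unknown-noise rate $n^{-1/(4k)}$ whenever $m=o(n^{(2k-3)/(2k)})$. That range includes $m=n^{(2k+1)/(6k-3)}$ for every $k\ge3$.

### 4.2 Lower bound

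Let the true variance be $s=\lambda_+$. Take the law in Theorem 3.2 with $w=\eta$ and $g=\eta m^{-1/(4k-6)}$. Dilate it by a fixed $L\le R/2$ small enough that $c_0=\eta^{2k-1}L^2<s$, and call the result $\mu$.

Put $\tau=s-\widetilde s$. The event $c_0/2\le\sqrt m\,\tau\le c_0$ has positive probability for each $m$, and its probability has a positive limit by the central limit theorem. It is therefore bounded below uniformly in $m$. On this event, Theorem 3.2 gives $\mu_\tau\in\mathcal P_k$ and
$$W_1(\mu,\mu_\tau)\ge c\,m^{-1/(4k-6)}.$$

Condition on a noise sample in this event. The statistics (12) are unbiased for the moments of $\mu*\gamma_\tau$, which equal those of $\mu_\tau$, and their variances are $O(1/n)$. Projection onto a convex set containing that moment vector cannot increase the error. By (5) and Jensen's inequality, the conditional expectation of $W_1(\widehat\mu_{\rm plug},\mu_\tau)$ is at most $Cn^{-1/(4k-2)}$.

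The worst-case risk is consequently at least $c\,m^{-1/(4k-6)}-Cn^{-1/(4k-2)}$. By Theorem 2.1 it is also at least $c'n^{-1/(4k-2)}$. A positive combination of the two inequalities proves Theorem 4.1.
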